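# Box-total dual integrality and local edge-connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a connected graph in which each pair of vertices $u,v$ has a nonnegative integer requirement $r(uv)$. The survivable network polyhedron is the convex hull of the edge multiplicity vectors that provide $r(uv)$ edge-disjoint paths between $u$ and $v$ for all pairs. For a constant requirement $k\ge 2$, Barbato, Grappe, Lacroix, and Lancini proved that it is box-totally dual integral exactly when $G$ is series–parallel. We settle the case of arbitrary even requirements: the polyhedron is box-totally dual integral if and only if $G$ cannot be contracted to a $K_4$ in which three vertices keep a positive requirement. An integer box-totally dual integral system based on multicuts then describes it. In contrast, an odd value combined with any second value can destroy the property in a series–parallel graph. We also solve an open problem of the same authors: for a positive constant even requirement, the multicut system is totally dual integral if and only if $G$ has no prism or pyramid minor.

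**Keywords** Box-total dual integrality · Survivable network · Multicut · Series–parallel graph · Excluded minor

**Mathematics Subject Classification** 90C27 · 90C57 · 05C40

## 1 Introduction

Many min–max theorems of combinatorial optimization express the total dual integrality of a linear system. A rational system $Ax\ge b$ is *totally dual integral* (TDI) when the dual of $\min\{c^\top x: Ax\ge b\}$ has an integer optimal solution whenever $c$ is integer and the minimum is finite. It is *box-TDI* when it stays TDI after arbitrary rational bounds are imposed on some of the variables. The polyhedra described by such systems are the *box-TDI polyhedra*. We refer to Schrijver [17, Chapter 22] and to the survey of Lancini and Pisanu [16].

We study these properties in network design. Let $G=(V,E)$ be a connected graph, and let $r$ assign a nonnegative integer to each pair of vertices. A vector $x\in\mathbb Z_+^E$ is a *survivable network* if taking $x_e$ copies of each edge $e$ provides $r(uv)$ edge-disjoint $uv$-paths for all $u,v$. We denote by $P_r(G)$ the convex hull of these vectors. When $r$ is the constant $k$, this is the $k$-edge-connected spanning subgraph polyhedron $P_k(G)$.

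For series–parallel graphs, $P_2(G)$ was described by Cornuéjols et al. [7], and $P_k(G)$ by Didi Biha and Mahjoub [8]. Chen et al. [3] showed that the cut system for $k=2$, divided by two, is box-TDI precisely for these graphs. Barbato et al. [2] then proved that, for $k\ge2$, the polyhedron $P_k(G)$ is box-TDI if and only if $G$ is series–parallel, and they gave integer box-TDI systems based on multicuts. For even $k$, they asked for which graphs their system is TDI [2, Open Problem 4.5].

For nonconstant requirements, the closest results concern primal integrality in series–parallel graphs, with each edge used at most once. Cut inequalities suffice when a set of terminals must be 2-edge-connected, by Baïou and Mahjoub [1], or $k$-edge-connected with $k$ even, by Didi Biha and Mahjoub [9]. Kerivin and Mahjoub [14] extended this to requirements of the form $r(uv)=\min\{\rho_u,\rho_v\}$ with all $\rho_v$ even. That form does not allow, for instance, two pairs that must be connected independently of each other.

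**Contributions.** Our main result extends the characterization of [2] to all even requirements. An *active $K_4$* is a partition of $V$ into four connected and pairwise adjacent classes, at least three of which contain exactly one vertex of some pair with positive requirement. We prove that, for even $r$,

$$P_r(G)\text{ is box-TDI}\iff (G,r)\text{ has no active }K_4$$

(Theorem 3.4). In that case, an explicit integer system based on multicuts is box-TDI and describes $P_r(G)$ (Corollary 4.6). This covers every even requirement on every series–parallel graph, so it contains the even case of [2] and the descriptions in [1,9,14] mentioned above. The proof rests on a rounding property of series–parallel graphs and uses none of these results.

We then solve Open Problem 4.5 of [2]. For a positive constant even requirement, the multicut system is TDI if and only if $G$ has no prism or pyramid minor (Theorem 5.4). These are known to be the graphs for which the system describes an integer polyhedron [5,19]. Our contribution is the integrality of the dual.

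Finally, we determine the sets of requirement values that guarantee box-TDIness in all series–parallel graphs. They are the singletons and the sets of even numbers (Theorem 6.2). In this sense, the odd case of [2] has no extension to nonconstant requirements. We do not characterize individual instances with odd values.

**Outline.** Section 2 collects definitions and known facts. Section 3 characterizes the box-TDIness of $P_r(G)$ for even $r$, and Section 4 provides the integer system. Section 5 deals with constant even requirements, and Section 6 with odd values.

## 2 Definitions and preliminary results

### 2.1 Graphs and requirements

Graphs are loopless and may have parallel edges. The graph $G=(V,E)$ is always connected, with at least two vertices. A vertex set is *connected* if it induces a connected subgraph.

For $\emptyset\ne S\subsetneq V$, the *cut* $\delta(S)$ consists of the edges between its two *shores* $S$ and $V\setminus S$. It is a *bond* if both shores are connected. Two cuts *cross* if each shore of one meets each shore of the other. For a partition $\mathcal P$ of $V$, the *multicut* $\delta(\mathcal P)$ consists of the edges between distinct classes. Incidence vectors are denoted by $\chi$.

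For $x\in\mathbb R^E_+$, let $\lambda_x(u,v)$ be the minimum of $x(D)$ over the cuts $D$ separating $u$ and $v$, with $\lambda_x(u,u)=+\infty$. Then

$$\lambda_x(u,w)\ge\min\{\lambda_x(u,v),\lambda_x(v,w)\}.\tag{1}$$

The graph $G$ is *2-connected* if it has no cut vertex. A *2-separation* of such a graph is a pair of subgraphs $(V_1,E_1)$, $(V_2,E_2)$ with union $G$, where $E_1,E_2$ are nonempty and disjoint and $V_1\cap V_2$ is a pair $\{s,t\}$. Its *parts* $G_1,G_2$ are obtained by adding a new edge $g=st$ to each subgraph. They are 2-connected minors of $G$.

A graph is *series–parallel* if it has no $K_4$-minor. Such a graph is a spanning subgraph of a 2-connected chordal series–parallel graph, namely a 2-tree with parallel edges [20]. A 2-connected series–parallel graph with at least two edges has two parallel edges or a vertex of degree 2.

A *demand* is a pair $uv$ with $r(uv)>0$, and a *terminal* is a vertex belonging to a demand. We call $r$ *even* if all its values are even. Set

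$$f(S)=\max\{r(uv):u\in S,\ v\notin S\},\qquad f(\emptyset)=f(V)=0,$$

and write $f(D)=f(S)$ for $D=\delta(S)$. It is well known, see for instance [13], that

$$f(S)+f(S')\le\max\{f(S\cap S')+f(S\cup S'),\ f(S\setminus S')+f(S'\setminus S)\}.\tag{2}$$

When the classes of a partition into connected sets are contracted, two classes receive the largest requirement between their vertices. An active $K_4$ of a contracted instance yields one of the original instance.

### 2.2 Box-total dual integrality

A TDI system with integer right-hand side describes an integer polyhedron [11]. Multiplying the right-hand side by a positive rational preserves TDIness and box-TDIness [17, Section 22.5]. By a theorem of Cook [6], a TDI system describing a box-TDI polyhedron is box-TDI.

A polyhedron is *box-integer* if its intersection with each box having integer bounds is integer. For a face $F$, let $\operatorname{lin}(F)$ be the linear space parallel to its affine hull.

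**Theorem 2.1** (Chervet et al. [4]) *Let $P$ be a rational polyhedron.*

(i) *If $qP$ is box-integer for every positive integer $q$, then $P$ is box-TDI.*

(ii) *If $P$ is box-TDI, $F$ is a face of $P$, and $A$ is a full row rank matrix with kernel $\operatorname{lin}(F)$, then all nonzero maximal minors of $A$ have the same absolute value.*

By Cramer's rule, Statement (ii) has the following consequence.

**Observation 2.2** *Let $F$ be a face of a box-TDI polyhedron. If a nonzero vector of $\operatorname{lin}(F)$ has inclusionwise minimal support, then its nonzero entries have the same absolute value.*

A *rounding* of a vector $x$ is a random integer vector $X$ with expectation $x$ and $\lfloor x\rfloor\le X\le\lceil x\rceil$. A polyhedron $P$ is box-integer if and only if each of its points has a rounding with all values in $P$. The distribution of $X_e$ depends only on $x_e$. Hence, if two vectors agree on a coordinate, any roundings of them can be *glued* along it, that is, coupled so that they always agree on that coordinate.

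### 2.3 The survivable network polyhedron

By Menger's theorem, the survivable networks are the integer points of

$$L_r(G)=\{x\in\mathbb R_+^E: x(D)\ge f(D)\text{ for all cuts }D\}.$$

A cut separating $u$ and $v$ contains a bond separating them. Thus each cut $D$ contains a bond $B$ with $f(B)\ge f(D)$, and the bond inequalities suffice.

The *value* of a partition $\mathcal P$ of $V$ is $\beta(\mathcal P)=\frac12\sum_{S\in\mathcal P}f(S)$. Consider the system

$$\begin{cases}x(\delta(\mathcal P))\ge\beta(\mathcal P)&\text{for all partitions $\mathcal P$ of $V$ into connected classes,}\\ x\ge0.\end{cases}\tag{3}$$

Its partition inequalities are half-sums of cut inequalities and include the bond inequalities, so it describes $L_r(G)$. It is integer when $r$ is even. For $r\equiv 2h$, it is System (3) of [2].

For $c\in\mathbb Z_+^E$, let $\tau(c)=\min\{c^\top x:x\in L_r(G)\}$. A *$c$-packing* is a family of partitions of $V$, with repetitions allowed, such that each edge $e$ belongs to at most $c_e$ of their multicuts. Its value is the sum of their values, and is at most $\tau(c)$.

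We say that $(G,r)$ *packs* if a $c$-packing of value $\tau(c)$ exists for every $c\in\mathbb Z^E_+$. Splitting classes into their components preserves the multicut and does not decrease the value. Therefore, $(G,r)$ packs if and only if System (3) is TDI.

**Observation 2.3** (i) *Packing is preserved by adding parallel edges and by taking connected spanning subgraphs.*

(ii) *Let $G$ be the 1-sum of $G_1$ and $G_2$, that is, their union with one common vertex. Let $(G_i,r_i)$ be obtained by contracting the other graph. Then $L_r(G)=L_{r_1}(G_1)\times L_{r_2}(G_2)$, and $(G,r)$ packs if both $(G_i,r_i)$ do.*

**Proof** (i) Among parallel edges, only a cheapest one matters for $\tau$ and for packings. Given costs on a connected spanning subgraph, assign to each missing edge the distance between its ends. This does not change $\tau$, and a packing of the larger graph is one of the subgraph.

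(ii) The bonds of $G$ are those of $G_1$ and of $G_2$, with the same values of $f$. Each partition of $V(G_i)$ gives a partition of $V$ with the same multicut and value. $\square$

## 3 Box-TDIness of $P_r(G)$

We first show that an active $K_4$ is an obstruction. The points used below adapt those of [2, Lemma 3.1].

**Lemma 3.1** *If $r$ is even and $(G,r)$ has an active $K_4$, then neither $P_r(G)$ nor $L_r(G)$ is box-TDI.*

**Proof** Number the classes so that $f(V_1)\ge\dots\ge f(V_4)$, and set $R=f(V_1)$ and $\rho=f(V_3)>0$. A demand attaining $R$ has an end in another class, so $f(V_2)=R$. Choose an edge $e_{ij}$ between $V_i$ and $V_j$ for all $i<j$. Let $E_0$ be the set of the other edges between classes, and $I$ the set of edges inside classes. In either polyhedron, let $F$ be the face defined by

$$x(\delta(V_i))=f(V_i)\quad(i=1,2,3),\qquad x_e=0\quad(e\in E_0).$$

Set $x^0=(\max r)\chi^I+(R-\rho)\chi^{e_{12}}$. Consider the three points $x^0+\frac\rho2\chi^C$, where $C$ is a 4-circuit of the contracted $K_4$ formed by the $e_{ij}$, and the point $x^0+\rho\chi^{\{e_{14},e_{24},e_{34}\}}$.

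For each of these integer points, a cut that splits a class has capacity at least $\max r$. Any other cut has capacity at least $R$ if it separates $V_1$ from $V_2$, and at least $\rho$ otherwise. Its requirement is at most $R$ in the first case and at most $\rho$ in the second. Hence the four points lie in $F$.

They are affinely independent, and they stay in $F$ when coordinates in $I$ increase. Thus $\dim F\ge|I|+3$, and $\operatorname{lin}(F)$ is the whole solution space of the homogeneous equations. In this space,

$$\chi^{e_{12}}+\chi^{e_{13}}-\chi^{e_{23}}-2\chi^{e_{14}}$$

has minimal support. Observation 2.2 concludes. $\square$

For the converse, we round a fractional point while preserving all even lower bounds on its local connectivities at once. To pass through a 2-separation, we give the new edge of *both* parts the smaller of the two capacities offered by the two sides. This requires a second invariant. An edge $e=uv$ is *light* for $x$ if $\lambda_x(u,v)\ge2x_e$, that is, if $x(D\setminus e)\ge x_e$ for every cut $D$ containing $e$.

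**Lemma 3.2** *If $G$ is series–parallel, then every $x\in\mathbb R_+^E$ has a rounding $X$ that always satisfies the following:*

(a) *for all $u,v\in V$ and every even integer $\rho\le\lambda_x(u,v)$, we have $\lambda_X(u,v)\ge\rho$;*

(b) *every edge that is light for $x$ is light for $X$.*

**Proof** By adding edges of capacity zero, we may assume that $G$ is 2-connected with at least three edges. We use induction on $|E|$ within this class.

*(Triangle)* Let $\theta$ be uniform in $(0,1)$. For a real $t$, let $2m$ be a nearest even integer. Set $\phi(t)=2m$ if $|t-2m|<\theta$, and $\phi(t)=2m+\operatorname{sign}(t-2m)$ otherwise. Then $\phi(t)$ is a rounding of $t$, the map $\phi$ is nondecreasing, and $\phi(\rho-t)=\rho-\phi(t)$ for even $\rho$. Hence $X_e=\phi(x_e)$ preserves all inequalities $x_e+x_{e'}\ge\rho$ with $\rho$ even, and all inequalities $x_e\le x_{e'}$. This gives (a) and (b).

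*(Three parallel edges)* Conditions (a) and (b) are inequalities $\pm z_1\pm z_2\pm z_3\ge\rho$ with $\rho$ even, which we call *signed*. Together with $\lfloor x\rfloor\le z\le\lceil x\rceil$, they define a polytope containing $x$. It suffices to show that its vertices are integer.

Take three linearly independent constraints tight at a vertex. If none is signed, we are done. Otherwise, fix a signed one. Up to a global sign, any other signed equation differs from it in exactly one coefficient. We may replace that equation by half their difference, which fixes a coordinate to an integer. Hence two distinct coordinates are integer, and the fixed equation shows that the third is too.

*(2-separation)* Let $|E|\ge4$. Two parallel edges or a vertex of degree 2 give a 2-separation with $|E_1|,|E_2|\ge2$. Let $p_i$ be the minimum capacity of an $st$-cut of $(V_i,E_i)$, and assume $p:=p_1\le p_2$. Define $x^i$ on the part $G_i$ by restricting $x$ to $E_i$ and setting $x^i_g=p$. By induction, $x^i$ has a rounding $X^i$ satisfying (a) and (b). Glue $X^1$ and $X^2$ along $g$, and let $X$ be the resulting rounding of $x$.

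The edge $g$ is light for $x^1$ and $x^2$, hence for $X^1$ and $X^2$. Thus, under $X$, each side can carry an $st$-flow of value $X^1_g=X^2_g$. It follows that

$$\lambda_X(u,v)\ge\lambda_{X^i}(u,v)\qquad\text{for }u,v\in V_i.\tag{4}$$

Moreover, $\lambda_{x^2}=\lambda_x$ on $V_2$ and $\lambda_{x^1}\le\lambda_x$ on $V_1$. In particular, (a) holds for pairs in $V_2$, and (b) holds for edges in $E_2$.

For $S\subseteq V_1$, write $\kappa(S)=x(\delta(S)\cap E_1)$. Fix $S_0\subseteq V_1$ with $s\in S_0$, $t\notin S_0$, and $\kappa(S_0)=p$. Set $A=S_0\setminus\{s\}$ and $B=V_1\setminus(S_0\cup\{t\})$.

**Claim 3.1** *If distinct $u,v\in V_1$ are not separated by $S_0$, then they are separated by some $S\subseteq V_1\setminus\{s,t\}$ with $\kappa(S)\le\lambda_{x^1}(u,v)$. Consequently, $\lambda_{x^1}(u,v)=\lambda_x(u,v)$.*

**Proof** Let $S$ be the shore avoiding $t$ of a minimum $uv$-cut of $G_1$. If $s\notin S$, it is as required. Otherwise, $S\triangle S_0$ avoids $s$ and $t$, separates $u$ and $v$, and satisfies $\kappa(S\triangle S_0)\le\kappa(S)+p=\lambda_{x^1}(u,v)$. The last assertion holds because $\kappa(S)=x(\delta(S))$ for $S\subseteq V_1\setminus\{s,t\}$. $\square$

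**Claim 3.2** *If $u\in A$ and $v\in V\setminus A$, then $\lambda_x(u,s)\ge\lambda_x(u,v)$. The same holds with $B$ and $t$ in place of $A$ and $s$.*

**Proof** Apply Claim 3.1 to $u$ and $s$ to obtain a set $S$, which contains $u$. Since $\kappa(S\cup S_0)\ge p=\kappa(S_0)$, submodularity gives $\kappa(S\cap S_0)\le\kappa(S)\le\lambda_x(u,s)$. The set $S\cap S_0\subseteq A$ separates $u$ from $v$. The second statement is symmetric. $\square$

By Claim 3.1 and (4), condition (a) holds for the pairs of $V_1$ not separated by $S_0$. Let $u,v$ be any other pair, and let $\rho\le\lambda_x(u,v)$ be even. For $w\in V$, set $\bar w=s$ if $w\in A$, $\bar w=t$ if $w\in B$, and $\bar w=w$ otherwise. By Claim 3.2 and (1), $\lambda_x$ is at least $\rho$ on the pairs $u\bar u$, $\bar u\bar v$, and $\bar vv$. Condition (a) is known for these three pairs, so (1) gives $\lambda_X(u,v)\ge\rho$.

Finally, let $e\in E_1$ be light for $x$. By (4), it suffices to show that $e$ is light for $x^1$. If $S_0$ does not separate its ends, this follows from Claim 3.1. Otherwise $x_e\le p$. Then a cut $D$ of $G_1$ containing $e$ and $g$ satisfies $x^1(D\setminus e)\ge p\ge x_e$, and a cut of $G_1$ avoiding $g$ is a cut of $G$. $\square$

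The next lemma reduces the instances without an active $K_4$ to series–parallel ones.

**Lemma 3.3** *Let $G$ be 2-connected with a $K_4$-minor, and let $r\neq0$. If $(G,r)$ has no active $K_4$, then some nonempty connected set $W$ contains no terminal and has exactly two neighbors outside $W$.*

**Proof** Tutte's decomposition of 2-connected graphs [18] provides a set $U$ with $|U|\ge4$ and the following properties. Each component of $G-U$ has exactly two neighbors in $U$, and joining these two neighbors for each component turns $G[U]$ into a 3-connected graph.

Suppose that a set $Z$ of at most two vertices meets all paths from the terminals to $U$. Let $W$ be a component of $G-Z$ meeting $U$. It contains no terminal, so at least two vertices lie outside it. By 2-connectivity it has exactly two neighbors, as required.

Otherwise, Menger's theorem gives three disjoint paths from terminals to $U$, each meeting $U$ only in its last vertex. We derive a contradiction by building an active $K_4$.

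We first eliminate the components of $G-U$ one at a time, keeping three such paths. Let $C$ be a component with neighbors $s,t$, and let $\bar C=C\cup\{s,t\}$. We will partition $\bar C$ into connected sets $C_s\ni s$ and $C_t\ni t$ and contract them. This replaces $C$ by edges between $s$ and $t$, and terminals outside $\bar C$ remain terminals. It suffices to ensure that the last vertex of each path starting in $\bar C$ becomes a terminal.

- If $\bar C$ contains at least two terminals, choose two of them, forming a demand if possible. Link them to $\{s,t\}$ by two disjoint paths, and extend these paths to $C_s$ and $C_t$. Either the two terminals form a demand, or all their partners lie outside $\bar C$. In both cases $s$ and $t$ become terminals.
- Otherwise, at most one of the three paths starts in $\bar C$. If there is one, assume that it ends in $s$. Take $C_s=C\cup\{s\}$. The partners of its first vertex lie outside $\bar C$, so $s$ becomes a terminal.

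We may thus assume that $G$ is 3-connected and has three terminals. Choose a demand $uv$ and a terminal $w\notin\{u,v\}$. There are three internally disjoint $uw$-paths in the underlying simple graph, and $G-\{u,w\}$ is connected.

If $u$ and $w$ are adjacent, extend the nonempty interiors of two of these paths to a partition of $V\setminus\{u,w\}$ into connected sets $W_1,W_2$, and set $W_3=\emptyset$. Otherwise, extend the three interiors to a partition into connected sets $W_1,W_2,W_3$. Number them so that $W_2$ is adjacent to the other two and $v\notin W_3$.

In both cases, $\{u\}\cup W_3$, $\{w\}$, $W_1$, and $W_2$ are connected and pairwise adjacent. The classes of $u$, $v$, and $w$ are distinct, and $f$ is positive on each of them. This is an active $K_4$. $\square$

**Theorem 3.4** *Let $r$ be even. Then $P_r(G)$ is box-TDI if and only if $(G,r)$ has no active $K_4$. In this case, $L_r(G)$ is box-integer and equals $P_r(G)$.*

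**Proof** Necessity is Lemma 3.1. We prove by induction on $|V|$ that $L_r(G)$ is box-integer whenever $r$ is even and there is no active $K_4$. This gives $P_r(G)=L_r(G)$. Since $qL_r(G)=L_{qr}(G)$, box-TDIness then follows from Theorem 2.1(i).

The case $r=0$ is trivial. Lemma 3.2 covers series–parallel graphs, and Observation 2.3(ii) covers 1-sums.

In the remaining case, take $W$ as in Lemma 3.3, with neighbors $s$ and $t$. Let $E_W$ be the set of edges meeting $W$, and let $G'$ be obtained from $G-W$ by adding an edge $g=st$. Up to parallel edges, $(G',r)$ is a contraction of $(G,r)$, so it has no active $K_4$.

Let $x\in L_r(G)$. Take a maximum $st$-flow $z$ in $E_W$ under the capacities $x$, with the edges oriented so that $z\ge0$, and let $p$ be its value. Restricting $x$ to $G-W$ and giving $g$ the capacity $p$ yields a point of $L_r(G')$. By induction, it has a rounding $X'$ with values in $L_r(G')$.

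By the integrality of flows, $(z,p)$ has a rounding $(Z,P)$ in which $Z$ is always an $st$-flow of value $P$. Glue the two roundings so that $P=X'_g$. For $e\in E_W$, we have $z_e\le x_e$, so a rounding $X_e$ of $x_e$ can be coupled with $Z_e$ in such a way that $X_e\ge Z_e$. Set $X_e=X'_e$ on the other edges. Then $X$ is a rounding of $x$ with values in $L_r(G)$. $\square$

Under the conditions of Theorem 3.4, a cheapest survivable network with integer bounds on the multiplicities can be found in polynomial time, since the cut inequalities can be separated by maximum flows. As $L_r(G)=\frac12L_{2r}(G)$, we also obtain from Lemma 3.1 and Theorem 3.4 a statement with no parity assumption.

**Corollary 3.5** *For every requirement $r$, the relaxation $L_r(G)$ is a box-TDI polyhedron if and only if $(G,r)$ has no active $K_4$.*

## 4 An integer TDI system for even requirements

In this section, $r$ is even. We view an uncrossed dual solution as a tree metric on $V$. If this metric is integer, it decomposes into partitions. We force it to be integer on the edges by lowering the costs, and chordality then extends integrality to all pairs.

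For nonnegative weights $y$ on the cuts, let $d_y(u,v)$ be the total weight of the cuts separating $u$ and $v$. We say that $y$ is *optimal for $c$* if $d_y(u,v)\le c_e$ for every edge $e=uv$ and $\sum_Df(D)y_D=\tau(c)$. Such weights exist by linear programming duality. We call $y$ *cross-free* if no two cuts of its support cross. The first lemma is a standard uncrossing argument in the manner of [11].

**Lemma 4.1** *For every $c\in\mathbb Z_+^E$, some optimal $y$ is cross-free and supported on bonds.*

**Proof** The optimal weights form a polytope. Over it, minimize $\sum_D y_D|D|$ and, subject to this, $\sum_{D=\delta(S)} y_D|S||V\setminus S|$.

If a cut $D$ of the support is not a bond, moving its weight to a bond $B\subsetneq D$ with $f(B)\ge f(D)$ decreases the first sum. If two cuts of the support cross, move a small weight from both to the two cuts provided by (2). This preserves optimality, does not increase the first sum, and decreases the second. $\square$

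**Lemma 4.2** *If $y$ is cross-free and optimal for $c$, and $d_y$ is integer on all pairs, then there is a $c$-packing of value $\tau(c)$.*

**Proof** Represent the support of $y$ by a tree, as in [11]. The vertices of $G$ are placed at nodes of the tree, the tree edges correspond to the cuts, and every node of degree at most 2 holds a vertex. With the weights as lengths, $d_y$ is the distance in the tree.

Root the tree at the node of a vertex $o$. Nodes holding a vertex have integer depth. Any other node has degree at least 3, so its depth is $\frac12(d_y(o,u)+d_y(o,v)-d_y(u,v))$ for some $u,v\in V$. Hence we can subdivide the tree into edges of length $\frac12$. Each of them has exactly one end of noninteger depth.

A node of noninteger depth holds no vertex, so its branches define a partition of $V$. Take the family of these partitions. Each cut $D$ is the cut of exactly $2y_D$ of their classes. Thus an edge $uv$ belongs to $d_y(u,v)$ of the multicuts, and the total value is $\sum_Df(D)y_D$. $\square$

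**Lemma 4.3** *Let $y$ be cross-free, and let $\Gamma$ be a connected chordal graph on $V$ in which both shores of each cut of the support of $y$ are connected. If $d_y$ is integer on the edges of $\Gamma$, then it is integer on all pairs.*

**Proof** We use induction on $|V|$, the case $|V|=2$ being clear. Since $\Gamma$ is chordal, it has a vertex $v$ whose neighborhood $N$ is a clique. Removing $v$ from a connected set leaves it connected or empty. By induction, $d_y$ is integer on $V\setminus\{v\}$.

Let $w\notin N\cup\{v\}$. The shores avoiding both $v$ and $w$ form a laminar family. None of them contains $N$, because their complements are connected. Hence there are $a,b\in N$, possibly equal, such that none of these shores contains both $a$ and $b$.

Thus no cut of the support separates $\{v,w\}$ from $\{a,b\}$. Since $y$ is cross-free, after possibly exchanging $a$ and $b$, none separates $\{v,a\}$ from $\{w,b\}$ either. Every other cut contributes equally to both sides of

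$$d_y(v,w)+d_y(a,b)=d_y(v,a)+d_y(w,b).$$

This equality therefore holds, and $d_y(v,w)$ is an integer. $\square$

Call $c\in\mathbb Z_+^E$ *reduced* if $\tau(c-\chi^e)<\tau(c)$ whenever $c_e\ge1$. Every $c\in\mathbb Z^E_+$ dominates a reduced vector with the same $\tau$, so it suffices to find packings for reduced vectors. Call an edge $e$ *fixable* if

$$\min\{c^\top x:x\in L_r(G),\ x_e=1\}\in\mathbb Z\cup\{+\infty\}\quad\text{for all }c\in\mathbb Z_+^E.$$

**Lemma 4.4** *Suppose that $L_r(G)$ is integer, $c$ is reduced, and $y$ is optimal for $c$. Then $d_y(u,v)=c_e$ for every fixable edge $e=uv$.*

**Proof** Suppose that $\varepsilon=c_e-d_y(u,v)>0$, so that $c_e\ge1$. The function $\psi(p)=\min\{c^\top x:x\in L_r(G),\ x_e=p\}$ is convex, and weak duality gives $\psi(p)\ge\tau(c)+\varepsilon p$. Hence $\psi(0)=\tau(c)$ and, as $e$ is fixable, $\psi(1)\ge\tau(c)+1$. By convexity, $\psi(p)\ge\tau(c)+p$ for all $p\in\mathbb Z_+$. Since $L_r(G)$ is integer,

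$$\tau(c-\chi^e)=\min_{p\in\mathbb Z_+}(\psi(p)-p)=\tau(c),$$

a contradiction. $\square$

**Theorem 4.5** *If $r$ is even and $(G,r)$ has no active $K_4$, then System (3) is TDI.*

**Proof** We show by induction on $|V|$ that $(G,r)$ packs. The case $r=0$ is trivial, and 1-sums are handled by Observation 2.3(ii). By Lemma 3.3, two cases remain.

*(Series–parallel graphs)* By Observation 2.3(i), we may assume that $G$ is also chordal. By Theorem 3.4, $L_r(G)$ is box-integer, so it is integer and every edge is fixable. Let $c$ be reduced and let $y$ be given by Lemma 4.1. By Lemma 4.4, $d_y$ is integer on the edges. Lemma 4.3 with $\Gamma=G$ and Lemma 4.2 provide the packing.

*(A set without terminals)* Take $W$, $s$, $t$, $E_W$, $G'$, and $g$ as in the proof of Theorem 3.4, and let $c\in\mathbb Z_+^E$. Let $\pi$ be the distance from $s$ in $(W\cup\{s,t\},E_W)$ for the lengths $c$, and give $g$ the cost $\pi(t)$. Capacity on $g$ can be moved to a shortest $st$-path of $E_W$ at the same cost. By induction, $G'$ thus has a packing of value at least $\tau(c)$.

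At most $\pi(t)$ of its partitions separate $s$ and $t$. In the $j$th of these, add the vertices $w\in W$ with $\pi(w)<j$ to the class of $s$, and the rest of $W$ to the class of $t$. In all other partitions, add $W$ to the class of $s$ and $t$. The values are unchanged, and an edge $e=uv$ of $E_W$ is cut at most $|\pi(u)-\pi(v)|\le c_e$ times. $\square$

Cook's theorem, Lemma 3.1, and Theorems 3.4 and 4.5 give the following.

**Corollary 4.6** *For even $r$, System (3) is box-TDI if and only if $(G,r)$ has no active $K_4$. In this case, it describes $P_r(G)$.*

## 5 TDIness for constant even requirements

We now determine when System (3) is TDI for $r\equiv2h$. By scaling, it suffices to treat $r\equiv2$, which we assume in the proofs. A partition with at least two classes then has value equal to its number of classes.

The *prism* consists of two disjoint triangles joined by a perfect matching. The *pyramid* is obtained from $K_4$ by subdividing once each of the three edges at one vertex. Vandenbussche and Nemhauser [19] characterized the integrality of $L_2(G)$, a result closely related to a theorem of Fonlupt and Naddef [12]. We use the form given by Conforti et al. [5, Theorem 5 and Section 1.2].

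**Theorem 5.1** ([5,19]) *The polyhedron $L_2(G)$ is integer if and only if $G$ has no prism or pyramid minor.*

Let $K_{1,1,1,n}$ consist of a triangle, called its *core*, and $n$ further vertices, each adjacent exactly to the three core vertices.

**Theorem 5.2** (Dirac [10]) *A simple 3-connected graph with no prism minor is a wheel, or a spanning subgraph of $K_5$ or of some $K_{1,1,1,n}$.*

Dirac's theorem has already served to prove primal integrality, see [5, Section 1.3]. For the dual, we combine packings across 2-separations, and then treat the three families. Both steps use the following lemma.

**Lemma 5.3** *Let $r\equiv 2$. If subdividing an edge $e$ of $G$ yields a graph $G^*$ with no prism or pyramid minor, then $e$ is fixable.*

**Proof** Let $e',e''$ be the two new edges. By Theorem 5.1, the face of $L_2(G^*)$ defined by $x_{e'}+x_{e''}=2$ is integer. A point of $L_2(G)$ with $x_e=1$ gives a point of this face by setting $x_{e'}=x_{e''}=1$. Conversely, a point of the face gives a point of $L_2(G)$ by setting $x_e=1$, since $\min\{x_{e'},x_{e''}\}\le1$. The two sets thus have the same projection on $E\setminus e$. $\square$

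**Theorem 5.4** *Let $r\equiv2h$ with $h$ a positive integer. Then System (3) is TDI if and only if $G$ has no prism or pyramid minor.*

**Proof** If the system is TDI, then $L_2(G)$ is integer and Theorem 5.1 applies.

Conversely, we show by induction on $|V|$ that a graph without these minors packs. By Observation 2.3 and Theorem 5.2, it suffices to consider the four cases below. Let $c\in\mathbb Z_+^E$ be reduced.

**Case 1** *$G$ is 2-connected and has a 2-separation with $|V_1|,|V_2|\ge3$.*

The parts $G_1,G_2$ pack by induction. Subdividing $g$ in $G_i$ yields a minor of $G$, so $g$ is fixable in $G_i$. For $p\ge0$, set

$$\psi_i(p)=\min\Big\{\sum_{e\in E_i}c_ex_e:\ x\in L_2(G_i),\ x_g=p\Big\}.$$

This function is finite, convex, nonincreasing, and constant for $p\ge2$. Its values at $0$ and $2$ are integers because $L_2(G_i)$ is integer, and its value at $1$ is an integer because $g$ is fixable. Hence $\alpha_i=\psi_i(0)-\psi_i(1)$ and $\alpha_i'=\psi_i(1)-\psi_i(2)$ are integers with $\alpha_i\ge\alpha_i'\ge0$.

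Sort these four numbers. Let $\gamma$ be the second largest and $\sigma$ the sum of the two largest. Give $g$ the cost $\gamma$ in both parts. The optimum in $G_i$ is then

$$\tau_i=\min_{p\in\{0,1,2\}}(\psi_i(p)+\gamma p)=\psi_i(0)-\max\{\alpha_i-\gamma,0\}-\max\{\alpha'_i-\gamma,0\}.$$

Since $\sigma$ is one of $\alpha_1+\alpha_1'$, $\alpha_1+\alpha_2$, and $\alpha_2+\alpha_2'$, there is $p\in\{0,1,2\}$ with

$$\tau_1+\tau_2-2\gamma=\psi_1(0)+\psi_2(0)-\sigma=\psi_1(p)+\psi_2(2-p)\ge\tau(c).\tag{5}$$

For the inequality, combine points attaining $\psi_1(p)$ and $\psi_2(2-p)$. A cut separating $s$ and $t$ gets capacity at least $(2-p)+p$. Any other cut contains a cut of $G_1$ or $G_2$ avoiding $g$.

Take packings of values $\tau_1$ and $\tau_2$ in the parts. Each has at most $\gamma$ partitions separating $s$ and $t$. Pair as many of these as possible, one from each part. Turn each pair into a partition of $V$ by merging the two classes of $s$ and merging the two classes of $t$. Turn each remaining partition of $V_i$ into a partition of $V$ by merging $V_{3-i}$ with the classes that meet it.

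This gives a $c$-packing. Each pair, and each unpaired partition separating $s$ and $t$, loses a value of at most 2. There are at most $\gamma$ of them in total, and nothing else is lost. By (5), the packing has value $\tau(c)$.

**Case 2** *$G=K_n$ with $n\le5$.*

Subdividing an edge gives a graph with at most six vertices, one of which has degree 2. It has no prism or pyramid minor. Thus $L_2(G)$ is integer and all edges are fixable. Lemmas 4.1, 4.4, and 4.2 give the packing.

**Case 3** *$G=K_{1,1,1,n}$.*

Every minor of such a graph has a vertex cover of size at most 3, whereas the prism and the pyramid need 4 vertices. Subdividing a core edge gives a subgraph of $K_{1,1,1,n+1}$. Hence $L_2(G)$ is integer and the core edges are fixable.

Let $y$ be given by Lemma 4.1, and let $x\in L_2(G)$ attain $\tau(c)$. Let $\Gamma$ consist of the core and the support of $x$. It is connected, and it is chordal because its vertices split into a clique and a stable set. By Lemma 4.4 and complementary slackness, $d_y$ agrees with $c$ on the edges of $\Gamma$.

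Each cut $D$ in the support of $y$ satisfies $x(D)=2$. Its shores are connected in $\Gamma$, as otherwise $x(D)\ge4$. Lemmas 4.3 and 4.2 give the packing.

**Case 4** *$G$ is a wheel.*

Let $o$ be the hub and $v_1,\dots,v_n$ the rim, with indices modulo $n$. Let $c_i$ be the cost of $v_iv_{i+1}$, and $\pi_i$ the distance from $o$ to $v_i$ for the lengths $c$. Set

$$\Psi(\theta)=\theta+\sum_{i=1}^n\min\{c_i,\ \pi_i+\pi_{i+1}-\theta\}\qquad\text{for }0\le\theta\le2\min_i\pi_i.$$

Let $y$ be given by Lemma 4.1, and set $\theta_0=2y_{\delta(o)}$. We have $\theta_0/2\le d_y(o,v_i)\le\pi_i$, and

$$d_y(v_i,v_{i+1})\le d_y(o,v_i)+d_y(o,v_{i+1})-\theta_0.$$

Every bond other than $\delta(o)$ contains exactly two rim edges. Therefore $\tau(c)=\theta_0+\sum_id_y(v_i,v_{i+1})\le\Psi(\theta_0)$.

The function $\Psi$ is piecewise linear with integer breakpoints, so it has an integer maximizer $\theta$. Set $m_i=\max\{\theta,\pi_i+\pi_{i+1}-c_i\}$. Since $|\pi_i-\pi_{i+1}|\le c_i$, we have $m_i\le2\min\{\pi_i,\pi_{i+1}\}$.

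For each integer $\ell\ge1$, consider the subgraph of the rim formed by the vertices $v_i$ with $2\pi_i\ge\ell$ and the edges $v_iv_{i+1}$ with $m_i\ge\ell$. For each of its components $S$, add the weight $\frac12$ to $\delta(S)$. These subgraphs are nested, so the resulting $y'$ is cross-free. It respects the costs, because

$$d_{y'}(o,v_i)=\pi_i,\qquad d_{y'}(v_i,v_{i+1})\le\pi_i+\pi_{i+1}-m_i\le c_i.$$

The number of components of a subgraph of the rim is its number of vertices minus its number of edges, plus one if it is the whole rim. Hence

$$2\sum_Dy'_D=\sum_i(2\pi_i-m_i)+\min_im_i\ge\Psi(\theta)\ge\tau(c),$$

and $y'$ is optimal. Finally, $d_{y'}(v_i,v_j)$ equals $\pi_i+\pi_j$ minus the number of components, over all $\ell$, that contain both vertices. Thus $d_{y'}$ is integer, and Lemma 4.2 gives the packing. $\square$

## 6 Requirements with odd values

The parity assumption of Theorem 3.4 cannot be dropped. A single graph shows this for every pair of distinct values, one of which is odd.

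The *sun* has vertices $t_i,v_i$ and edges $a_i=t_iv_i$, $b_i=v_it_{i+1}$, and $e_i=t_it_{i+1}$, for $i$ modulo 3. It is outerplanar, hence series–parallel.

**Lemma 6.1** *Let $k\neq m$ be nonnegative integers with $k$ odd, and let $G$ be the sun. There is a requirement $r$ with values in $\{k,m\}$ such that $P_r(G)$ is not box-TDI.*

**Proof** Write $k=2h+1$ and $M=\max\{k,m\}$. If $m<k$, require $k$ between the ends of each $a_i$, and $m$ for all other pairs. If $m>k$, require $m$ between the ends of each $b_i$, and $k$ for all other pairs.

Each bond has a shore that is either some $\{v_i\}$, or some $t_i$ together with a subset of $\{v_{i-1},v_i\}$. Denote the variables by the names of the edges. In both cases, the bond inequalities are, for $i\ne j$,

$$a_i+b_i\ge M,\qquad b_i+e_i+e_j+a_j\ge M,$$
$$a_i+e_i+e_j+a_j\ge k,\qquad b_i+e_i+e_j+b_j\ge m.$$

We claim that their integer solutions satisfy

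$$b_i+\sum_{j=1}^3(a_j+e_j)\ge M+2h+2\qquad(i=1,2,3).\tag{6}$$

By symmetry of the inequalities, take $i=1$. One of $a_2+e_2$ and $a_3+e_3$ is at least $h+1$, say the latter. Moreover, $a_1\ge h+1$ or $e_1+e_2+a_2\ge h+1$. Adding $b_1+e_1+e_2+a_2\ge M$ in the first case, and $a_1+b_1\ge M$ in the second, gives (6).

Let $F$ be the face of $P_r(G)$ on which (6) and $a_i+b_i\ge M$ are tight for all $i$. The vectors of $\operatorname{lin}(F)$ satisfy

$$a_1=a_2=a_3=-b_1=-b_2=-b_3,\qquad e_1+e_2+e_3=-2a_1,\tag{7}$$

and these equations define a space of dimension 3. Since $2(M-h-1)\ge m$, the face $F$ contains the four affinely independent points $(a,b,e)$ given by

$$\big((h+1)\mathbf 1,\ (M-h-1)\mathbf 1,\ \mathbf 0\big)\quad\text{and}\quad\big(h\mathbf 1,\ (M-h)\mathbf 1,\ \mathbf 1-\chi^j\big),\quad j=1,2,3.$$

Hence (7) defines $\operatorname{lin}(F)$. The vector $(\mathbf 1,-\mathbf 1,(-2,0,0))$ has minimal support in this space, and Observation 2.2 concludes. $\square$

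**Theorem 6.2** *Let $\mathcal R$ be a nonempty set of nonnegative integers. The polyhedron $P_r(G)$ is box-TDI for all series–parallel graphs $G$ and all requirements $r$ with values in $\mathcal R$ if and only if $\mathcal R$ is a singleton or contains only even numbers.*

**Proof** Necessity is Lemma 6.1. Sets of even numbers are covered by Theorem 3.4. For $\mathcal R=\{k\}$ with $k$ odd, the statement is [2, Theorem 3.2] when $k\ge3$, and $P_1(G)$ is box-TDI for all graphs [15]. $\square$

Theorem 6.2 concerns sets of values and leaves the following question.

**Open Problem 6.3** Characterize the pairs $(G,r)$, with $r$ not even, for which $P_r(G)$ is box-TDI.
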